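# Can Environmental Change Help in a Social Learning Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an optimal player of the Cultaptation game can do better in a changing environment than in a static one, with the distributions of new and observed values held fixed. An agent that never observes cannot, whatever the number of moves and the schedule of change. An agent that may observe sometimes can: for every death probability in $(0,1)$, there are distributions under which every small enough positive rate of change raises the optimal expected per-round utility. The gain never exceeds a factor of two. With one well-timed change and enough moves, it can remain a constant fraction as the death probability tends to zero. When moves are unlimited, the gain disappears if agents are scored by total utility.

**Keywords**: Social Learning, Cultaptation, Restless Bandits, Stochastic Dominance

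## Introduction

In the Cultaptation game (Rendell et al. 2010), an agent divides its life among inventing moves, copying moves, and exploiting moves whose values change at random. Change makes knowledge obsolete, so it is usually treated as a cost. But Carr, Raboin, Parker and Nau (2009) exhibit a position in which the agent should exploit the *worse* of its two moves, because that move has had longer to change. A change offers a new draw without the unpaid round that learning requires. Could an agent that makes full use of such draws prefer a changing world from birth?

We answer this question in the model of Carr et al., with fixed distributions of new and observed values.

First, change never helps an agent that does not observe (Theorem 1). Every such strategy is stochastically dominated, exploit by exploit, by a strategy for the static game. This also compares ordinary restless bandits with static ones, when the arms are identical and are redrawn independently.

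Second, change never helps when observed values dominate innovated ones, or when moves are unlimited and the score is total utility (Theorem 2).

Third, under per-round utility change can help an agent that observes, for every death probability in $(0,1)$ and every number of moves (Theorem 3). The reason is that this score makes agents more patient as they age.

Fourth, the gain is at most a factor of two, and it need not vanish for long-lived agents (Theorem 4).

## Formal Model

**Moves.** There are $n$ moves, where $1\le n\le\infty$. The distributions $\pi$ and $\pi_{Obs}$ have finite support in $[0,\infty)$ and depend on neither the round nor the history. On round 1 the moves have independent values with distribution $\pi$. Just before round $t\ge2$, each value is independently *redrawn* from $\pi$ with probability $c(t)$. The agent knows these parameters but is not told of redraws. The *static* game has $c\equiv0$.

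**Actions.** On each round the agent takes one of three kinds of action.

- *Innovate* reveals a random unknown move and its value. It is illegal if all moves are known.
- *Observe* reveals a uniformly random move together with a value drawn from $\pi_{Obs}$, which becomes that move's current value. This is the transition rule of Carr et al. (2009). If $n=\infty$, the move is always new.
- *Exploit* selects a known move, and pays and reveals its current value.

The first two are *learning* actions, and pay nothing. Strategies may randomize.

**Expected Per-Round Utility.** Let $d\in(0,1)$ be the probability of death on each round, let $\beta=1-d$, and let $U_t$ be the payoff on round $t$ of an agent still alive. Following Carr et al. (2009, Proposition 1), the score of a strategy $S$ is

$$EPU(S)=\sum_{t\ge1}w_t\,\mathbb E U_t,\qquad w_t=\sum_{k\ge t}\frac{\beta^{k-1}}k .$$

Expected *total* utility has the same form, with weights $\beta^{t-1}$. We write

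$$W_t=\sum_{s\ge t}w_s,\qquad \beta_t=\frac{w_{t+1}}{w_t},\qquad h_t=\frac{W_{t+1}}{w_t}.$$

Note that $W_1=1/d$ and $w_1=\beta^{-1}\ln(1/d)$.

**Lemma 1.** *The sequence $\beta_t$ increases strictly to $\beta$, and $h_t$ increases strictly to $\beta/d$.*

*Proof.* Since $w_t=\beta^{-1}\int_0^\beta x^{t-1}(1-x)^{-1}dx$, Cauchy–Schwarz gives $w_{t+1}^2<w_tw_{t+2}$. Also $w_t\sim\beta^{t-1}/(td)$, so $\beta_t\to\beta$. Finally, $h_t=\sum_{j\ge0}\beta_t\cdots\beta_{t+j}$. □

**Problem Specification.** Let $OPT(c)$ be the optimal $EPU$ under the schedule $c$. Let $OPT_{Inv}(c)$ and $OPT_{Obs}(c)$ be the optima over strategies that learn only by innovating and only by observing, respectively. We ask whether $OPT(c)$ can exceed $OPT(0)$, and likewise for $OPT_{Inv}$.

## Change Without Observation

When $n$ is finite, a static agent sees at most $n$ values, so it cannot simply simulate a changing world. The changing agent also has a trick of its own: it can save innovations for rounds on which its moves have gone bad, when innovating is cheap. We show that the time needed to find good moves again offsets this advantage. To do so, we compare the agents at their $u$th *exploit*, rather than on a fixed round.

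### A Potential for One Exploit

Fix a strategy $S$ that never observes, an integer $u\ge1$, and a level $y$. Call a value *low* if it is at most $y$. Let $f$ be the probability under $\pi$ of a low value, and assume $f>0$. Number the moves in the order in which they are innovated. Let $\mathcal F_t$ comprise the history through round $t$ and the agent's private randomness.

A move that is low with probability $x$ on round $s$ is low on round $t\ge s$ with probability

$$P_{s,t}(x)=\rho x+(1-\rho)f,\qquad \rho=\prod_{s<j\le t}(1-c(j)).$$

These maps are nondecreasing, they compose over consecutive intervals, and $P_{s,t}(\alpha x)\ge\alpha P_{s,t}(x)$ for $\alpha\in[0,1]$. Put $r(t)=1$ for $t\le u$, and $r(t)=P_{u,t}(1)\ge f$ for $t\ge u$. Then, for $t\ge\max(s,u)$,

$$r(s)P_{s,t}(1)\le r(t), \tag{1}$$

$$P_{s,t}(\alpha\,r(s))\ge\alpha\,r(t)\quad\text{if }s\ge u,\ \alpha\in[0,1]. \tag{2}$$

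For $s\ge u$, both follow from $r(t)=P_{s,t}(r(s))$. For $s<u$, (1) follows from $P_{s,t}(1)=P_{u,t}(P_{s,u}(1))$.

The $u$th exploit cannot use move $i$ before round $u+i$. We give each known move $i$ a factor $g_i\in[0,1]$ based on that date.

- If $i$ was last seen before round $u+i$, let $\omega_i$ be the conditional probability that it is low on round $u+i$. Put $g_i=\min\{1,\omega_i/r(u+i)\}$.
- Otherwise, put $g_i=1$ if it was low when last seen, and $g_i=0$ if not.

Thus $g_i$ changes only when move $i$ is seen. If after round $t$ the agent knows $k$ moves and has made fewer than $u$ exploits, then $t<u+k$, and we define

$$Q_t=\prod_{s=t+1}^{u+k}r(s)\ \prod_{i=1}^k g_i .$$

We have $Q_0=1$ and $0\le Q_t\le1$.

**Lemma 2.** *Suppose fewer than $u$ exploits precede round $t$.*

1. *If round $t$ is an innovation, then $\mathbb E[Q_t\mid\mathcal F_{t-1}]\ge fQ_{t-1}$.*
2. *If it is an exploit before the $u$th, then $\mathbb E[Q_t\mid\mathcal F_{t-1}]\ge Q_{t-1}$.*
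3. *If it is the $u$th exploit, then $\Pr(U_t\le y\mid\mathcal F_{t-1})\ge Q_{t-1}$.*

*Proof.* Condition on $\mathcal F_{t-1}$. Let $i$ be the move seen on round $t$, and use primes for quantities after that round.

First suppose $t<u+i$. Since $\omega_i'\le P_{t,u+i}(1)$, inequality (1) gives $r(t)\omega_i'/r(u+i)\le1$. Hence $g_i'\ge r(t)\omega_i'/r(u+i)$, and so

$$\mathbb E g_i'\ge r(t)\,\omega_i/r(u+i), \tag{3}$$

where $\omega_i=f$ for a new move. An innovation always falls in this case. It replaces the factor $r(t)$ of $Q_{t-1}$ by $r(u+i)g_i'$, so (3) proves part 1. An exploit replaces $r(t)g_i$ by $g_i'$, so (3) proves part 2 in this case.

Now suppose $t\ge u+i$. Then $g_i'$ is the indicator that move $i$ is low on round $t$. We claim that this event has probability at least $r(t)g_i$.

- If $i$ was last seen before round $u+i$, the probability is $P_{u+i,t}(\omega_i)$. Since $\omega_i\ge g_ir(u+i)$, the claim follows from (2).
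- If it was last seen on a round $s\ge u+i$ and was low, the probability is $P_{s,t}(1)\ge r(t)$.
- Otherwise $g_i=0$.

This completes part 2. The $u$th exploit always has $t\ge u+i$, and $r(t)g_i\ge Q_{t-1}$, which gives part 3. □

### Comparing Flows

Say that an agent is at *node* $(e,k)$ after $e$ exploits and $k$ innovations. Given capacities $a(e,k)\ge0$, a *flow* is a pair of nonnegative arrays $z\le a$ and $x$ satisfying

$$z(e,k)+x(e,k)=f\,z(e,k-1)+x(e-1,k). \tag{4}$$

Terms with a negative index are zero, and at $(0,0)$ the right side is replaced by 1. The *greedy* flow $(z^*,x^*)$ takes $z^*(e,k)$ to be the smaller of $a(e,k)$ and the right side of (4).

**Lemma 3.** *Every flow satisfies $\sum_{k\le j}x(e,k)\ge\sum_{k\le j}x^*(e,k)$ for all $e,j$.*

*Proof.* Put $Z(e,k)=\sum_{e'\le e}z(e',k)$. Put $I(e,0)=1$, and $I(e,k)=fZ(e,k-1)$ for $k\ge1$. Summing (4) gives $x=I-Z$. Therefore

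$$Z(e,k)\le\min\{Z(e-1,k)+a(e,k),\ I(e,k)\},$$

with equality for the greedy flow. Induction on $e+k$ gives $Z\le Z^*$. The lemma follows because

$$\sum_{k\le j}x(e,k)=1-(1-f)\sum_{k<j}Z(e,k)-Z(e,j).\qquad\square$$

### Static Play Dominates

Let $T_u$ be the round of the $u$th exploit, or $\infty$ if there is none.

**Theorem 1.** *Fix any $n$, $\pi$ and $c$, and a strategy $S$ that never observes. There is a strategy $S^*$ for the static game that never observes, innovates on each round with the same probability as $S$, and satisfies*

$$\Pr\nolimits_{S^*}(T_u\le t,\ U_{T_u}>y)\ \ge\ \Pr\nolimits_S(T_u\le t,\ U_{T_u}>y)\quad\text{for all }u,t,y. \tag{5}$$

*Consequently $OPT_{Inv}(c)\le OPT_{Inv}(0)$. The same holds for any nonincreasing summable weights in place of $w_t$.*

*Proof.* Let $a(e,k)$ be the probability that $S$ reaches $(e,k)$ and then innovates. We define $S^*$ by induction on $e+k$. Within the event that it reaches $(e,k)$, it innovates on the part of probability $a(e,k)$ where its best known value is lowest, breaking ties at random. Otherwise it exploits its best move.

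By induction, $S^*$ reaches every node with the same probability as $S$. It is therefore well defined and legal, and $T_u$ has the same law under both strategies. This proves (5) when $f=0$.

Now fix $u$ and $y$ with $f>0$. Let $z^*(e,k)$ be the probability that $S^*$ reaches $(e,k)$ with all its known moves low and then innovates. Define $x^*(e,k)$ likewise for exploiting. By construction, this is the greedy flow.

To obtain a flow from $S$, we rescale $Q_t$ so that parts 1 and 2 of Lemma 2 become equalities. Let $\alpha_t$ be $f$ on an innovation and $1$ on an exploit. Put $R_0=1$ and, before the $u$th exploit,

$$R_t=Q_t\,\frac{\alpha_tR_{t-1}}{\mathbb E[Q_t\mid\mathcal F_{t-1}]},\qquad\text{with }0/0=0.$$

Lemma 2 and induction give $0\le R_t\le Q_t\le1$ and $\mathbb E[R_t\mid\mathcal F_{t-1}]=\alpha_tR_{t-1}$.

For $e<u$, let $z(e,k)$ be the expectation of $R_{e+k}$ times the indicator that $S$ reaches $(e,k)$ and innovates. Define $x(e,k)$ likewise for exploiting. These form a flow on the nodes with $e<u$. Part 3 of Lemma 2 and Lemma 3 now give

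$$\begin{aligned}\Pr\nolimits_S(T_u\le u+j,\ U_{T_u}\le y)&\ge\sum_{k\le j}x(u-1,k)\ge\sum_{k\le j}x^*(u-1,k)\\&=\Pr\nolimits_{S^*}(T_u\le u+j,\ U_{T_u}\le y).\end{aligned}$$

Since the laws of $T_u$ agree, this is (5). The remaining claims follow from

$$\sum_tw_t\,\mathbb EU_t=\sum_{u,t}(w_t-w_{t+1})\int_0^\infty\Pr(T_u\le t,\ U_{T_u}>y)\,dy.\qquad\square$$

**Corollary 1.** *Consider a bandit whose $n$ arms evolve as above, in which any arm may be pulled to collect and see its value. For any nonincreasing summable weights, the optimal reward under $c$ is at most the optimal reward under $c\equiv0$.*

*Proof.* Treat the first pull of an arm as an innovation. Its expected payoff is the mean of $\pi$, and $S^*$ innovates on each round with the same probability as $S$. □

It matters that changes are hidden. Take $n=2$, $c\equiv1$ and values in $\{0,1\}$, and suppose the agent could see its known moves' values before acting. By innovating on round 2 exactly when its move is worth 0, it would make its first exploit fail with probability $f^3$. No static agent gets below $f^2$, so (5) would be false.

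## Analysis of *EPU*

We now allow observation. Let $\phi_{Inv}(x)$ and $\phi_{Obs}(x)$ be the expectations of $(Y-x)^+$ for $Y\sim\pi$ and $Y\sim\pi_{Obs}$, respectively. Let $\phi=\max(\phi_{Inv},\phi_{Obs})$.

### Bounding *EPU*

Let $J_s$ be the indicator that the agent learns on round $s$.

**Lemma 4.** *For every $c$, every $S$ and every bounded sequence $\lambda_t\ge0$,*

$$EPU(S)\le\sum_tw_t\lambda_t+\sum_s\mathbb EJ_s\Big(\sum_{t>s}w_t\phi(\lambda_t)-w_s\lambda_s\Big).$$

*The same holds for any nonnegative summable weights.*

*Proof.* Let $Y_s(t)$ be the value that the move learned on round $s$ would have on round $t$ if no later observation overwrote it. Then

$$U_t\le\lambda_t(1-J_t)+\sum_{s<t}J_s\,(Y_s(t)-\lambda_t)^+. \tag{6}$$

Given the decision to learn on round $s$, the law of $Y_s(t)$ is a mixture of $\pi$ and $\pi_{Obs}$. Take expectations, multiply by $w_t$, and sum. □

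The same argument applies from round $t$ onward in the static game. If no known move is then worth more than $x$, taking $\lambda\equiv x$ bounds the remaining score by

$$xW_t+\sum_{s\ge t}\mathbb EJ_s\,\gamma_s(x),\qquad \gamma_s(x)=w_s\big(\phi(x)h_s-x\big). \tag{7}$$

### Aspirations Rise with Age

**Proposition 1.** *Let $Y\sim\pi_{Obs}$. The recursion $\lambda_t=\beta_t\,\mathbb E\max(Y,\lambda_{t+1})$ has a unique bounded solution. It is nonnegative and nondecreasing, and strictly increasing if $\mathbb EY>0$. Moreover,*

$$OPT_{Obs}(0)=\sum_tw_t\lambda_t .$$

*This is attained by exploiting the most recently observed move on round $t$ if its value exceeds $\lambda_t$, and observing otherwise.*

*Proof.* The recursion is a $\beta$-contraction on bounded sequences. By Lemma 1 it preserves nonnegative nondecreasing sequences, and makes them strictly increasing if $\mathbb EY>0$. Rewriting it as $w_s\lambda_s-w_{s+1}\lambda_{s+1}=w_{s+1}\phi_{Obs}(\lambda_{s+1})$ and summing gives

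$$w_s\lambda_s=\sum_{t>s}w_t\,\phi_{Obs}(\lambda_t). \tag{8}$$

For a static agent that only observes, (6) and (8) bound the score by $\sum_tw_t\lambda_t$. The stated strategy makes (6) an equality, since an abandoned value never exceeds a later threshold. □

Thus an optimal agent may abandon a move and return to learning even though nothing in the world has changed.

**Theorem 2.** *We have $OPT(c)\le OPT(0)$ for every $c$ in each of these cases:*

1. *$\phi_{Obs}\ge\phi_{Inv}$, as when $\pi_{Obs}$ stochastically dominates $\pi$;*
2. *$n=\infty$, and the score is expected total utility in place of $EPU$.*

*Proof.* In case 1, Lemma 4 and (8) give $OPT(c)\le OPT_{Obs}(0)$.

In case 2, for each learning action $a$ let $\theta_a$ solve $\beta\phi_a(\theta_a)=d\theta_a$, and let $\theta$ be the larger solution. Then $\beta\phi(\theta)\le d\theta$, so Lemma 4 with $\lambda\equiv\theta$ bounds every score by $\theta/d$. A static agent attains this by repeating the action with $\theta_a=\theta$ until it sees a value above $\theta$, and then exploiting that move. This again makes (6) an equality. □

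## Change With Observation

### Change Can Help

We construct a game in which a newborn is indifferent between two payoff streams. Copying gives a constant stream. Innovating gives less in youth and more in old age, when the agent has become patient enough to replace a poor move. A redraw lets the agent switch from the first stream to the second without spending a round.

**Theorem 3.** *For every $d\in(0,1)$ and every $1\le n\le\infty$, there are a two-point $\pi$ and a one-point $\pi_{Obs}$ such that $OPT(c)>OPT(0)$ for every sufficiently small constant $c>0$.*

*Proof.* Let $\pi$ be uniform on $\{b,1\}$, with mean $\mu=(1+b)/2$. Let every observed value be $v=\mu+\eta$, where $\eta\ge0$. We choose $(b,\eta)$ near $(b_0,0)$, where $b_0=\beta/(1+d)$.

*The static game.* We have $\phi(b)=v-b$ and $\phi(v)=(1-v)/2$. At $(b_0,0)$,

$$\phi(b)\,\beta/d=b,\qquad \phi(v)\,\beta/d=b/2<v .$$

Near that point, (7) and Lemma 1 show that an agent whose best move is worth $v$ or $1$ should exploit it forever.

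Let $bW_t+\Omega_t$ be the optimal remaining score of an agent that starts round $t$ knowing just one move, of value $b$. By (7),

$$0\le\Omega_t\le G:=\sum_s\gamma_s(b)^+ .$$

The sum $G$ is continuous in $(b,\eta)$, since its terms are bounded by the summable sequence $W_{s+1}$. At $(b_0,0)$, Lemma 1 makes every $\gamma_s(b)$ negative, so $G=0$.

Put $T=\lceil1/d\rceil+3$. Near $(b_0,0)$ we have $\gamma_t(b)+G<0$ for all $t<T$. By (7), this agent does not learn before round $T$, and so

$$\Omega_2=\Omega_3=\dots=\Omega_T. \tag{9}$$

*Choosing the parameters.* Take $b<b_0$. Then $\gamma_s(b)>0$ for large $s$. Observing once, on round $s$, gains exactly $\gamma_s(b)$, so $\Omega_2>0$.

The function $\Omega_2(b,\eta)$ is $W_2$-Lipschitz in $\eta$, because $\eta$ affects only the payoff $v$. The intermediate value theorem therefore gives an $\eta$ with

$$\eta W_2=\Omega_2(b,\eta)/2,\qquad 0<\eta\le\Omega_2(b,0)/W_2 .$$

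This $\eta$ tends to 0 as $b\uparrow b_0$, because $\Omega_2(b,0)\le G(b,0)\to0$. Fix $b$ close enough to $b_0$ that the statements above apply. Observing first then scores $vW_2$, and innovating first scores $\mu W_2+\Omega_2/2$. These are equal, so $OPT(0)=vW_2$.

*The changing game.* Let the agent observe once and exploit until its payoff differs from $v$. It then follows an optimal static continuation, acting arbitrarily if it sees a further change.

Suppose the first redraw of its move occurs just before round $t$. With no further redraws, its expected gain over $vW_2$ would be

$$\Gamma_t=\Omega_{t+1}/2-\eta W_t .$$

Further redraws of known moves affect play through round $s$ with probability at most $cs^2$. Since payoffs lie in $[0,1]$,

$$OPT(c)-OPT(0)\ge\sum_{t\ge2}c(1-c)^{t-2}\Big(\Gamma_t-c\sum_{s\ge t}s^2w_s\Big)=c\sum_{t\ge2}\Gamma_t+O(c^2).$$

Here we used $|\Gamma_t|\le W_t$ and the geometric decay of the weights. Finally, (9) and $W_{t+1}\le\beta W_t$ give

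$$\sum_{t\ge2}\Gamma_t\ge\eta W_2\,(T-2-1/d)>0.\qquad\square$$

The observed value here lies outside the support of $\pi$. This is inessential. For any one of these $c$, continuity preserves the strict inequality if $\pi$ gives $v$ a small probability.

### How Much It Can Help

**Theorem 4.**

1. *In every game, $OPT(c)\le OPT_{Inv}(0)+OPT_{Obs}(0)\le2\,OPT(0)$.*
2. *There is an absolute constant $\delta>0$ such that, for every sufficiently small $d$, some game with finitely many moves has $OPT(c)\ge(1+\delta)\,OPT(0)$. In this game $c$ is 1 on one round and 0 on all others.*

*Proof of part 1.* Regard an observation as covering the move's underlying value with a *mask*, drawn from $\pi_{Obs}$, which lasts until the move is next redrawn or observed. We split the payoffs of $S$ into masked and unmasked ones.

The masked payoffs satisfy (6), with $J_s$ counting only observations and $Y_s(t)$ equal to the mask. By (8) and Proposition 1, they contribute at most $OPT_{Obs}(0)$.

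An agent that never observes can collect all the unmasked payoffs by simulating $S$. It generates the observed moves and masks privately. On each round it looks at the same move as $S$, by innovating if the move is new and exploiting otherwise. To decide whether a mask has lifted, it samples whether a redraw occurred since its previous look at that move, conditionally on the two underlying values seen. This reproduces the law of the history of $S$. So the unmasked payoffs contribute at most $OPT_{Inv}(c)$, and Theorem 1 finishes the proof. □

*Proof of part 2.* The idea is that a young agent collects many moves by copying, and a redraw turns all of them into paid trials.

Let $D=\lceil1/d\rceil$ and $E_1(\tau)=\int_\tau^\infty e^{-x}x^{-1}dx$. For each integer $j\ge1$, Riemann sums give, as $d\to0$,

$$w_{jD}\to E_1(j),\qquad d\,h_{jD}\to H(j):=\frac1{E_1(j)}\int_j^\infty E_1(\tau)\,d\tau .$$

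The function $H$ is strictly increasing, because $E_1$ is strictly log-convex. Put $\kappa_t=h_t/h_{3D}$, and fix $K>E_1(1)/E_1(2)$. Let $\epsilon\in(0,1)$ be a small constant with $b:=1-K\epsilon>H(2)/H(3)$. For small $d$ we then have $d<\epsilon$, $Kw_{2D}>w_D$, and $\kappa_t\le b$ for all $t\le2D$.

Take $n=\infty$ for now. An observed value is 1 with probability $d/\epsilon$, and $b$ otherwise. A draw from $\pi$ is $b$, plus a *prize* of $1/(ph_{3D})$ with probability $p$. If a draw is seen on round $t$, the expected score from collecting its prize on all later rounds is $w_t\kappa_t$. Define

$$A=\sum_tw_t\max(1,\kappa_t),\qquad \ell(\sigma)=\frac{w_\sigma}d+K\sum_{t\le\min(\sigma,2D)}w_t,$$

with $w_\infty=0$. Then $A=O(1/d)$. Since $\ell(\sigma)>\ell(D)$ for $\sigma\ge2D$, the minimum $L$ of $\ell$ is attained at some $\sigma_0<2D$. Also $L\le\ell(D)\le(w_D+K)/d$.

*The static game.* Credit round $t$ with $\kappa_t$ if the agent innovates, with 0 if it observes, and with its payoff excluding prizes if it exploits. The expected weighted sum of credits is at least $EPU$.

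Let $\sigma$ be the first round on which the agent observes a 1. The credit on round $t$ falls short of $\max(1,\kappa_t)$ by at least

$$b\cdot\mathbf 1[\text{observe on round }t,\ t\le\sigma]+K\epsilon\cdot\mathbf 1[t\le\min(\sigma,2D)].$$

The first event has probability $(\epsilon/d)\Pr(\sigma=t)$. Hence

$$OPT(0)\le A-b\epsilon\,\mathbb E\ell(\sigma)\le A-b\epsilon L .$$

*The changing game.* Let $c(3D)=1$. The agent observes on round 1. It also observes from round $\sigma_0$ onward, stopping when one of these observations shows a 1 or round $3D$ arrives. On the other rounds before $3D$, it exploits its latest move.

The number $N$ of observations from round $\sigma_0$ onward is a geometric variable of mean $\epsilon/d$, truncated at $3D-\sigma_0>D$. So $\epsilon/(2d)\le\mathbb EN\le\epsilon/d$. Before round $3D$, the expected score falls short of the corresponding part of $A$ by at most

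$$w_1+K\epsilon\sum_{t<\sigma_0}w_t+w_{\sigma_0}\epsilon/d\le w_1+\epsilon L .$$

From round $3D$, the agent exploits each of those $N$ moves once and then innovates repeatedly. As soon as it sees a prize, it exploits that move forever. Every round until then shows a fresh draw from $\pi$, so this phase scores at least

$$\sum_{t\ge3D}(1-p)^{t-3D}\,w_t\big(\kappa_t+b\Pr(t<3D+N)\big).$$

Since $N<3D$ and $\kappa_t\ge1$ in this phase,

$$\liminf_{p\to0}\big(OPT(c)-OPT(0)\big)\ge\frac{b\epsilon w_{6D}}{2d}-K\epsilon^2L-w_1 .$$

For a small enough constant $\epsilon$, the right side is at least a positive constant times $1/d$ for all small $d$. Since $OPT(0)\le A=O(1/d)$, a small $p$ gives the claim for $n=\infty$.

Finally, fix $d$ and $p$. The game with $n$ moves can be coupled with the unlimited game through round $t$, except with probability at most $t^2/n$. Both optimal values therefore converge as $n\to\infty$, and a large finite $n$ works with a slightly smaller $\delta$. □

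## Example Computation

The effect occurs at the tournament's death probability. Take these parameters:

- $d=0.02$ and $n=\infty$;
- $\pi(100)=3/4$ and $\pi(70)=1/4$;
- $\pi_{Obs}(98)=1$.

Then $w_1,\dots,w_4\approx3.992,\ 2.992,\ 2.502,\ 2.182$, and $W_2,W_3,W_4\approx46.008,\ 43.016,\ 40.514$. We measure *loss* against a payoff of 100 on every round after the first.

In the static game, (7) shows that an agent holding 98 or 100 should never learn. Observing first therefore loses $2W_2\approx92.02$. An agent that starts round $t$ knowing only moves of value 70 has optimal remaining loss

$$\Lambda_t=\min\{30w_t+\Lambda_{t+1},\ 100w_t+2W_{t+1},\ 100w_t+\Lambda_{t+1}/4\}.$$

Waiting on round $s$ costs $30w_s\ge100(w_s-w_{s+1})$, since $\beta_s>0.7$. Hence $\Lambda_4\ge100w_4$, which gives $\Lambda_3>293$ and $\Lambda_2>372$. Innovating first loses $\Lambda_2/4>93$, so the optimal static loss is $2W_2$.

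Now let $c$ be constant. The agent observes once. Afterward it exploits its latest move, unless that move was last seen at 70, in which case it innovates. The probability $q_t$ of seeing 70 on round $t$ satisfies $q_1=0$ and $q_t\le(q_{t-1}+c)/4$, so $q_t\le c/3$. Adding the losses from payoffs of 98, payoffs of 70, and innovations gives at most

$$2\sum_{t\ge2}w_t(1-c)^{t-1}+\frac{30c}4W_2+\frac{100c}3W_3 .$$

The sum over $t$ equals $\ln(1+\beta c/d)/(\beta c)-w_1$. The bound is convex in $c$, equals $2W_2$ at $c=0$, and is below $91.2$ at $c=0.01$. So for every $c\in(0,0.01]$, this simple strategy beats every strategy for the static game.

## Related Work

Carr et al. (2008) study when to stop innovating in a simplified game with no observation and no change. Carr et al. (2009) supply the model, the weights $w_t$, and the example that prompted our question. Carr et al. (2012) and Carr (2013) compute near-best responses and near-Nash equilibria for given parameters. We know of no earlier theorem comparing the optimal scores of the changing and static games.

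The game is a restless bandit in the sense of Whittle (1988), and Lemma 4 is an instance of his Lagrangian relaxation. Guha, Munagala and Shi (2010) use such relaxations to obtain constant-factor approximations. Ahmad et al. (2009) prove that myopic play is optimal for identical, positively correlated two-state arms. Theorem 1 allows any finite number of values and does not require knowing an optimal restless policy. Lemma 3 is the standard monotonicity argument for queues in series. The new ingredients are the comparison by exploit number and the potential $Q_t$.

The recursion in Proposition 1 is the reservation-value recursion of sequential search (McCall 1970), with varying discount factors. Berry and Fristedt (1979) identify the discount sequences for which a one-armed bandit reduces to a stopping problem. The idea that other sequences can send an agent back to experimenting is theirs.

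Persistence has also been studied in other models. Pęski and Toikka (2017) compare Markov processes by their value in zero-sum games with one informed player. Piray (2026) studies how volatility affects the exploration bonus of a single arm. Wolfe and Plotkin (2026) show, in a foraging game, that turnover of the whole environment acts as a shorter horizon. In Cultaptation, moves change separately and remain known afterward, which is what lets a redraw replace an act of learning.

## Conclusion

With fixed value distributions, the free draws offered by change never make up for lost knowledge if the agent learns alone. If it can copy and is scored by per-round utility, they can more than make up for it, by a factor of at most two. With unlimited moves, this benefit requires both features: it disappears without copying, and it disappears under total utility.

One limitation is that $\pi_{Obs}$ is held fixed. Our results concern best responses, and in an equilibrium the observed values would themselves depend on $c$.

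Three questions remain open. Is $OPT_{Inv}(c)$ monotone in $c$, beyond being largest at $c\equiv0$? Does the second case of Theorem 2 hold for finite $n$? What is the best constant in Theorem 4?
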